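# A short convergence proof for a fully distributed traffic allocation algorithm in connectionless communication networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Fully Distributed Traffic Allocation Algorithm (FDTAA) of Wang, Ashour, Lagoa, Aybat and Che solves a convex relaxation of a nonconcave network utility maximization problem. Their main theorem says that, if the relaxation has a primal–dual solution and the stepsizes obey certain local rules, the iterates converge to a maximizer. We give an elementary, self-contained proof for the algorithm as they derive it, with three misprinted formulas corrected. A sum-of-squares identity replaces the matrix estimates of earlier arguments, and no general convergence theorem is invoked. The proof also gives the $\mathcal O(1/K)$ rate for the suboptimality and infeasibility of the average of $K$ iterates, and it permits larger stepsizes. Separately, we show that every feasible instance with positive guaranteed minimum rates has a primal–dual solution.

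*Keywords:* Traffic engineering; Network utility maximization; Primal–dual method; Connectionless communication networks

## 1. Introduction

A viewer of streamed video gains little from extra bandwidth until there is enough for the next encoding level. Allocating bandwidth among viewers is therefore a nonconcave maximization problem, and in a connectionless network it must be solved by routers that see only their neighbors. Wang, Ashour, Lagoa, Aybat, and Che (2019), cited below as [W], relax this problem to a convex one and solve the relaxation with FDTAA. Their Theorem 1 guarantees convergence, but its proof is hard to check for two reasons.

First, it needs a block matrix built from the stepsizes to be positive definite. This is attributed to the Schur complement lemma and Gershgorin's theorem, and the calculation is omitted. Second, convergence itself is imported from a theorem on conic constrained consensus optimization.

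This paper makes two contributions. The main one is a direct proof of the theorem. We attach one square to each occurrence of a data rate in a shared constraint, and the stepsize rules say that the coefficients left over are positive. The resulting energy is visibly a squared norm, and the defining inequality of a projection shows that it does not increase along the iteration. As in [W], we assume that a primal–dual solution exists. The second contribution shows that this assumption holds whenever some feasible allocation gives every source a positive rate.

We analyze the iteration derived in [W, Appendix B], with one price per link. Three formulas printed in [W] disagree with that derivation, and Section 6 shows that they must be corrected. All our results concern the relaxation, as does Theorem 1 of [W].

## 2. Related work

FDTAA is an instance of the primal–dual method of Chambolle and Pock (2011) with diagonal stepsizes. One approach to its convergence, taken in [W], is to reduce it to the results of Aybat and Yazdandoost Hamedani (2016), which build on Chambolle and Pock (2016). The conference version (Wang et al., 2017) draws on the same source. We know of no other proof written for FDTAA.

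A second approach, the shortest we can assemble from the literature, starts from Pock and Chambolle (2011). They bound the operator norm of the scaled constraint matrix through its row and column sums, and deduce from this bound that the block matrix is positive definite. The iteration is then a proximal point method for a maximal monotone operator (He & Yuan, 2012), so it converges by Rockafellar (1976). The four-line argument of Lu and Yang (2023) bounds the averaged duality gap. That argument presupposes a positive semidefinite matrix and does not give convergence of the iterates. Table 1 compares these approaches with ours.

**Table 1.** What each proof requires.

| Task | [W] | Second approach | This paper |
|---|---|---|---|
| Obtain a norm from the stepsizes | Schur complement, Gershgorin | Operator norm lemma, then definiteness lemma | Identity (B.2) |
| Prove convergence | Cited consensus theorem | Monotone inclusion, proximal point theorem | Inequality (B.3) and a subsequence |
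| Prove the rate | Same cited theorem | Gap theorem, conversion lemma | Sum of (B.3) at three prices |

A third approach uses queue drift. Yu and Neely (2017) obtain an $\mathcal O(1/K)$ utility gap, with parameters set from node degrees, for a related backpressure algorithm that enforces capacities by projection instead of by prices.

Finally, we record what is borrowed. Inequality (B.3) is the basic estimate of this literature, found in various forms in He and Yuan (2012), Chambolle and Pock (2016), and Lu and Yang (2023). The subsequence argument is the classical one for Fejér monotone sequences (cf. Opial, 1967), and testing a gap bound at chosen prices is standard (Beck, 2017, Theorem 3.60). Weighting a constraint by its number of variables is the idea of Pock and Chambolle (2011). Our simplification is to build those weights into an exact identity, which removes the operator norm and eigenvalue estimates, and then to argue from projections alone. We claim no new convergence principle.

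## 3. Notation

Let $\mathcal S$, $\mathcal B$ and $\mathcal D$ be the sets of sources, routers and destinations. Sources only send and destinations only receive. Link $l$ has capacity $c_l>0$. There is a rate variable $x^d_{n,l}$ whenever node $n$ may send traffic for destination $d$ over link $l$. The vector $x$ collects all rates, and $x_s$ collects those of source $s$. Table 2 lists the remaining symbols.

**Table 2.** List of notation.

| Symbol | Meaning |
|---|---|
| $e_l(n)$ | Neighbor of node $n$ across link $l$ |
| $\mathcal D_s$, $\mathcal L_s$ | Destinations and links of source $s$ |
| $\mathcal L_s^d$ | Links that $s$ uses for destination $d$ |
| $\mathcal L_b^{d,\rm in}$, $\mathcal L_b^{d,\rm out}$ | Links on which router $b$ receives or sends traffic for $d$ |
| $\nu_n^d$ | $\lvert\mathcal L_n^{d,\rm in}\rvert+\lvert\mathcal L_n^{d,\rm out}\rvert$ for a router $n$, and $0$ for a destination $n$ |
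| $\mathcal L_0$ | Links on which some router sends |
| $X_l(x)$ | Sum of all rates on link $l$ |
| $m_l$ | Number of destinations carried by $l$, totaled over its two directions |

Thus $m_l$ is the number of terms in $X_l(x)$. For loop-free routing tables, such as those in [W], it is the number of distinct destinations on $l$.

The matrix $B$ has a row for each router $b$ and each destination $d$ whose traffic visits $b$. The entry $(Bx)_{b,d}$ is the inflow minus the outflow of that traffic at $b$. We write $a^+=\max(a,0)$ and $H(k,k+2h,t)=[t_{k+i+j}]_{i,j=0}^h$. The Euclidean projection $a=\Pi_{\mathcal C}(q)$ onto a nonempty closed convex set $\mathcal C$ satisfies

$$(a-a')^\top(q-a)\ge0\qquad\text{for all }a'\in\mathcal C. \tag{1}$$

## 4. Problem statement

Source $s$ has utility $\sum_{j=0}^\alpha p_{s,j}r_s^{j/\ell}$, where $r_s$ is its total rate and $\alpha\le\ell$ are positive integers. The relaxation [W, (4)] replaces the powers of $r_s$ by moment variables $m_s=(m_{s,0},\dots,m_{s,\alpha})$:

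$$\begin{aligned}
\max_{m,x,r}\quad&\sum_{s\in\mathcal S}p_s^\top m_s\\
\text{s.t.}\quad&(m_s,x_s,r_s)\in\mathcal A_s\ \ (s\in\mathcal S),\qquad x^d_{b,l}\ge0\ \ \text{for all router rates},\\
&Bx=0,\qquad X_l(x)\le c_l\ \ (l\in\mathcal L_0).
\end{aligned}\tag{2}$$

The local set $\mathcal A_s$ is given by

$$\begin{gathered}
x_s\ge0,\quad r_s=\mathbf 1^\top x_s,\quad \xi_s\le r_s\le\zeta_s,\quad X_l(x)\le c_l\ \ (l\in\mathcal L_s),\\
m_{s,0}=1,\quad M_s\succeq0,\quad\bar M_s\succeq0,\quad m_{s,j}\le r_s^{j/\ell}\ \ (1\le j\le\alpha).
\end{gathered}$$

For even $\alpha$, $M_s=H(0,\alpha,m_s)$ and $\bar M_s=\zeta_s^2H(0,\alpha-2,m_s)-H(2,\alpha,m_s)$. For odd $\alpha$, the two matrices are $\zeta_sH(0,\alpha-1,m_s)\mp H(1,\alpha,m_s)$. Each $r_s^{j/\ell}$ is continuous and concave, so $\mathcal A_s$ is closed and convex. The convergence proof uses no other property of these sets.

Put $w=(m,x,r)$ and write the objective as $p^\top w$. Let $\mathcal W$ be the product of the sets $\mathcal A_s$ and of one half-line for each router rate. Define $A$ and $c$ by

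$$Aw-c=\big(Bx,\ [X_l(x)-c_l]_{l\in\mathcal L_0}\big).$$

The entries $a_{ij}$ of $A$ lie in $\{0,\pm1\}$, and no row is zero. The prices $y=(\theta,\lambda)$ of these rows range over the cone $\mathcal Y=\{(\theta,\lambda):\lambda\ge0\}$. For points $v=(w,y)$ and $v'=(w',y')$ of $\mathcal V=\mathcal W\times\mathcal Y$, set

$$L(w,y)=-p^\top w+y^\top(Aw-c),\qquad G(v',v)=L(w',y)-L(w,y').$$

The gap $G$ is antisymmetric and is affine in each argument.

**Assumption 1.** Problem (2) has a primal–dual solution, that is, a point $v^*=(w^*,y^*)\in\mathcal V$ with $G(v^*,v)\le0$ for all $v\in\mathcal V$.

This is the hypothesis under which [W, Section 5.3] introduces its theorem. The Lagrangian in [W] also carries multipliers for redundant capacity constraints. To pass from its saddle points to ours, add the two multipliers of a link listed twice, and drop those of links outside $\mathcal L_0$. The dropped terms are nonpositive on $\mathcal W$ and vanish at $w^*$.

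Any such $w^*$ maximizes (2). Indeed, $y^\top(Aw^*-c)$ is bounded above on the cone $\mathcal Y$, so $w^*$ is feasible. For feasible $w$ we then have $-p^\top w^*=L(w^*,0)\le L(w,y^*)\le-p^\top w$.

## 5. Main results

We first give a sufficient condition for Assumption 1, and then state the algorithm and its convergence theorem.

### 5.1. Existence of a primal–dual solution

**Proposition 1.** *If (2) has a feasible point with $r_s>0$ for every $s$, then Assumption 1 holds. In particular, it holds if (2) is feasible and every $\xi_s$ is positive.*

**Proof.** See Appendix A.

The proof of Theorem 1 does not use this proposition.

### 5.2. FDTAA

**Algorithm 1 (FDTAA).** Fix positive stepsizes $\gamma,\tau_s,\tau_{b,l}^d,\kappa_l$. Choose any $(m^0,x^0,r^0)$ and $\lambda^0$, and set $z^0=x^0$. For $k\ge0$:

1. Form $u^k=B^\top Bz^k$, whose entries are indexed like those of $x$.
2. Each source sets $(m_s,x_s,r_s)^{k+1}=\Pi_{\mathcal A_s}\big(m_s^k+\tau_sp_s,\ x_s^k-\gamma\tau_su_s^k,\ r_s^k\big)$.
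3. Each router sets $x_{b,l}^{d,k+1}=\big(x_{b,l}^{d,k}-\tau_{b,l}^d(\lambda_l^k+\gamma u_{b,l}^{d,k})\big)^+$.
4. Each link $l\in\mathcal L_0$ sets $\lambda_l^{k+1}=\big(\lambda_l^k+\kappa_l(X_l(2x^{k+1}-x^k)-c_l)\big)^+$.
5. Set $z^{k+1}=z^k+2x^{k+1}-x^k$.

As explained in [W, Section 5.2], a link has a single price, which either endpoint may compute. We therefore write $\lambda_l,\kappa_l$ for $\lambda_{b,l},\kappa_{b,l}$. Prices of links outside $\mathcal L_0$ enter no rate update and are omitted.

Step 1 is the definition of $u$ in [W, (B.8)], whose coordinate forms (B.9a) and (B.9b) are misprinted there. Step 3 corrects line 4 of [W, Algorithm 1], where the price multiplies $\gamma u$ instead of being added to it.

### 5.3. Convergence of the FDTAA iterate sequence

The stepsize rules [W, (10), (11)] are

$$\frac1{\tau_s}>\gamma(4+\upsilon_s),\qquad \frac1{\tau_{b,l}^d}>\gamma(4+\upsilon_{b,l}^d)+\kappa_l(m_l+1), \tag{3}$$

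with constants that satisfy [W, (C.1), (C.2)]:

$$\upsilon_s>\max_{d\in\mathcal D_s}\Big(|\mathcal L_s^d|+\sum_{l\in\mathcal L_s}\nu^d_{e_l(s)}\Big)-3,\qquad
\upsilon_{b,l}^d>\nu_b^d+\sum_{l'\in\mathcal L_b^{d,\rm out}}\nu^d_{e_{l'}(b)}-4. \tag{4}$$

Substituting (4) into (3) and discarding nonnegative terms gives, for every source rate $x^d_{s,l}$ and every router rate $x^d_{b,l}$,

$$\frac1{\tau_s}>\gamma\,\nu^d_{e_l(s)},\qquad \frac1{\tau_{b,l}^d}>\gamma\big(\nu_b^d+\nu_{e_l(b)}^d\big)+\kappa_lm_l. \tag{5}$$

**Theorem 1.** *Let Assumption 1 hold, and let the stepsizes satisfy (3)–(4), or merely (5). Run Algorithm 1 from any initial point, and put $w^k=(m^k,x^k,r^k)$ and $y^k=(\gamma Bz^k,\lambda^k)$.*

*(a) The sequence $v^k=(w^k,y^k)$ converges to a primal–dual solution $(w^*,y^*)$. In particular, $(m^k,x^k,r^k)$ converges to a maximizer of (2).*

*(b) There is a constant $C$ such that, for all $K\ge1$, the average $\bar w=(\bar m,\bar x,\bar r)=\frac1K\sum_{k=1}^Kw^k$ satisfies*

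$$|p^\top\bar w-p^\top w^*|\le\frac CK,\qquad \|B\bar x\|_\infty\le\frac CK,\qquad X_l(\bar x)-c_l\le\frac CK\quad(l\in\mathcal L_0).$$

**Proof.** See Appendix B.

Part (a) contains Theorem 1 of [W]. Part (b) is the rate announced alongside it.

## 6. Examples

These examples explain the reading of [W] adopted above. They play no part in the proofs. Consider the path $s\to b\to d$ with both capacities equal to $2$, and let $\xi_s=1$ and $\zeta_s=2$. Write $x_s,x_b$ for its two rates. Proposition 1 applies to this network and to its variant below. Note also that $z^k=x^k+\sum_{n=1}^kx^n$, so $x^k\to x$ implies $z^k/k\to x$.

*The router update.* As printed in [W], it is $x_b^{k+1}=(x_b^k-\lambda^k\tau(1+\gamma u_b^k))^+$. If $x_b^0=\lambda^0=0$, both variables stay zero, while $x_s^k\ge1$ for $k\ge1$. No limit is feasible.

*Formula (B.9a) of [W].* It contains an extra copy of $z_b$, so that $u_b^k\ge2z_b^k-z_s^k$ for $k\ge1$. A feasible limit has $x_b=x_s\ge1$ and would give $u_b^k\to+\infty$. Step 3 would then force $x_b^k=0$ for large $k$, a contradiction.

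*Formula (B.9b) of [W].* It gives $u_s=z_s-z_b$ even when $b$ has other inflows. Add an identical source $s'$ and raise the outgoing capacity to $3$. A feasible limit would give $u_s^k/k\to-x_{s'}\le-1$. Apply (1) to step 2, divide by $k$ and let $k\to\infty$. This forces $x_s=2$, and likewise $x_{s'}=2$, which exceeds the capacity.

*The count $m_l$.* Suppose a link carries the same $h\ge2$ destinations in both directions, and one takes $m_l=h$ instead of $2h$. For small $\gamma$, rule (3) then allows each $1/\tau^d_{b,l}$ to be arbitrarily close to $(h+1)\kappa_l$. Set these $2h$ rates to $1$, $\lambda_l$ to $2h\kappa_l$, and all other coordinates to $0$. The quadratic form $E$ of Appendix B is then close to $2h(1-h)\kappa_l<0$. Thus the positive definiteness on which [W] relies also requires both directions to be counted.

## 7. Discussion

Rule (5) has a local meaning. Each shared constraint charges each of its variables an amount equal to its dual stepsize times its number of variables. Under Assumption 1, FDTAA converges as soon as every reciprocal primal stepsize exceeds the total charge on its variable.

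This also explains the robustness to link failures observed in [W]. Deleting a link can only lower the charges, and the proof never uses $z^0=x^0$. The theorem therefore applies afresh after a failure, with unchanged stepsizes, provided the new instance satisfies Assumption 1.

Like [W], we do not treat instances without a primal–dual solution. By Proposition 1 and convexity, a feasible instance of that kind must have a source whose rate is zero at every feasible point.

## Appendix A. Proof of Proposition 1

We use the following multiplier theorem (Rockafellar, 1970, Theorem 28.2). Suppose a convex function is minimized over a convex set $\mathcal C$ under finitely many affine equalities and inequalities. If the optimal value is finite and some feasible point lies in the relative interior of $\mathcal C$, then there are multipliers, nonnegative for the inequalities, for which the infimum of the Lagrangian over $\mathcal C$ equals the optimal value.

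First, the feasible set of (2) is compact. It is closed, the capacities bound the rates, and $m_{s,j}\le\zeta_s^{j/\ell}$, where $\zeta_s>0$ by hypothesis. For even $\alpha$, every moment is an entry of the positive semidefinite matrix $M_s$, whose diagonal is bounded. For odd $\alpha$, the diagonals of $M_s$ and $\bar M_s$ give $|m_{s,2i+1}|\le\zeta_sm_{s,2i}$. In both cases all moments are bounded, so a maximizer $w^*$ exists.

Let $\mathcal C$ be the convex set defined by $M_s\succeq0$, $\bar M_s\succeq0$, $r_s\ge0$ and $m_{s,j}\le r_s^{j/\ell}$, for all $s$ and $1\le j\le\alpha$. The other constraints of (2) are affine.

Take a feasible point with all $r_s>0$. Replace $m_s$ by the moments of the uniform distribution on $[0,\eta_s]$, where $0<\eta_s<\min(\zeta_s,r_s^{1/\ell})$. Then $m_{s,j}<r_s^{j/\ell}$ for $j\ge1$. At the coefficient vector of a nonzero polynomial $q$, the quadratic forms of $M_s$ and $\bar M_s$ are averages of $q(t)^2$ times $1$, $\zeta_s^2-t^2$ or $\zeta_s\mp t$. These averages are positive, so the new point is feasible and interior to $\mathcal C$.

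Apply the multiplier theorem to the objective $-p^\top w$, and let $y^*\in\mathcal Y$ be the multipliers of the rows of $A$. The remaining multiplier terms are nonpositive on $\mathcal W\subset\mathcal C$. Hence, for all $(w,y)\in\mathcal V$,

$$L(w,y^*)\ge-p^\top w^*\ge L(w^*,y).$$

This is Assumption 1. ∎

## Appendix B. Proof of Theorem 1

Let $T=\operatorname{diag}(\tau_j)$ hold the stepsize of each coordinate $w_j$. Let $\Sigma=\operatorname{diag}(\sigma_i)$, where $\sigma_i=\gamma$ on the rows of $B$ and $\sigma_i=\kappa_l$ on the row of link $l$. With $\theta^k=\gamma Bz^k$ we have $\gamma u^k=B^\top\theta^k$, so Algorithm 1 gives

$$w^{k+1}=\Pi_{\mathcal W}\big(w^k+T(p-A^\top y^k)\big),\qquad y^{k+1}=\Pi_{\mathcal Y}\big(y^k+\Sigma(A(2w^{k+1}-w^k)-c)\big). \tag{B.1}$$

**The energy.** Let $n_i\ge1$ be the number of nonzero entries in row $i$ of $A$. It equals $\nu_b^d$ for row $(b,d)$ and $m_l$ for row $l$. Put

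$$\delta_j=\frac1{\tau_j}-\sum_{i:\,a_{ij}\ne0}\sigma_in_i.$$

A source rate $x^d_{s,l}$ can occur only in row $(e_l(s),d)$. A router rate $x^d_{b,l}$ can occur only in rows $(b,d)$, $(e_l(b),d)$ and $l$. The coordinates of $m$ and $r$ occur in no row. So (5) says precisely that every $\delta_j$ is positive. Since the nonzero $a_{ij}$ are $\pm1$, expanding the squares verifies the identity

$$E(w,y):=w^\top T^{-1}w-2y^\top Aw+y^\top\Sigma^{-1}y=\sum_j\delta_jw_j^2+\sum_{(i,j):\,a_{ij}\ne0}\frac{(y_i-\sigma_in_ia_{ij}w_j)^2}{\sigma_in_i}. \tag{B.2}$$

The right side is nonnegative. If it vanishes, then $w=0$, and hence $y=0$. Thus $E$ is the squared norm of an inner product $\langle\cdot,\cdot\rangle_E$.

**One iteration.** Fix $v=(w,y)\in\mathcal V$ and write $(\Delta w,\Delta y)=v^k-v^{k+1}$. The stepsize is constant on each factor of $\mathcal W$ and $\mathcal Y$. Apply (1) to (B.1) on each factor, divide by its stepsize, and sum over the factors:

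$$\begin{aligned}
(w^{k+1}-w)^\top(A^\top y^{k+1}-p)&\le(w^{k+1}-w)^\top(T^{-1}\Delta w-A^\top\Delta y),\\
(y^{k+1}-y)^\top(c-Aw^{k+1})&\le(y^{k+1}-y)^\top(\Sigma^{-1}\Delta y-A\,\Delta w).
\end{aligned}$$

The left sides add up to $G(v^{k+1},v)$, and the right sides to $\langle v^{k+1}-v,\,v^k-v^{k+1}\rangle_E$. Therefore

$$2G(v^{k+1},v)\le E(v^k-v)-E(v^{k+1}-v)-E(v^k-v^{k+1}). \tag{B.3}$$

**Part (a).** If $v$ is any primal–dual solution, the left side of (B.3) is nonnegative. Then $E(v^k-v)$ is nonincreasing and $\sum_kE(v^k-v^{k+1})<\infty$. By Assumption 1, the sequence $v^k$ is thus bounded, and $v^k-v^{k+1}\to0$.

Choose a subsequence along which $v^k$, and hence $v^{k+1}$, tends to a point $v^*=(w^*,y^*)\in\mathcal V$. In the limit, (B.3) gives $G(v^*,v)\le0$ for every $v\in\mathcal V$, so $v^*$ is a primal–dual solution. Consequently $E(v^k-v^*)$ is nonincreasing. It tends to zero along the subsequence, so $v^k\to v^*$.

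**Part (b).** Let $\bar v=(\bar w,\bar y)\in\mathcal V$ be the average of $v^1,\dots,v^K$. Since $G$ is affine in its first argument, summing (B.3) gives $2K\,G(\bar v,v)\le E(v^0-v)$. Put

$$\varepsilon=p^\top(w^*-\bar w),\qquad\rho=A\bar w-c,\qquad C=\tfrac12\max_{\|y\|\le2\|y^*\|+1}E\big(v^0-(w^*,y)\big).$$

Take $v=(w^*,y)$ and use $\bar y^\top(Aw^*-c)\le0$ to get the first inequality below. The second is $G((\bar w,0),v^*)\ge0$.

$$\varepsilon+y^\top\rho\le\frac CK\quad\big(y\in\mathcal Y,\ \|y\|\le2\|y^*\|+1\big),\qquad\qquad\varepsilon+y^{*\top}\rho\ge0.$$

Three choices of $y$ finish the proof.

- The choice $y=0$ gives $\varepsilon\le C/K$.
- The choice $y=2y^*$ gives $-\varepsilon\le\varepsilon+2y^{*\top}\rho\le C/K$.
- The choice $y=y^*+e$, for a unit vector $e\in\mathcal Y$, gives $e^\top\rho\le C/K$. Coordinate vectors of either sign on the rows of $B$ bound $\|B\bar x\|_\infty$. Positive coordinate vectors on the link rows bound $X_l(\bar x)-c_l$. ∎

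## References

Aybat, N. S., & Yazdandoost Hamedani, E. (2016). A primal-dual method for conic constrained distributed optimization problems. In *Advances in Neural Information Processing Systems, 29* (pp. 5049–5057). arXiv:1607.02536.

Beck, A. (2017). *First-order methods in optimization*. SIAM.

Chambolle, A., & Pock, T. (2011). A first-order primal-dual algorithm for convex problems with applications to imaging. *Journal of Mathematical Imaging and Vision, 40*, 120–145.

Chambolle, A., & Pock, T. (2016). On the ergodic convergence rates of a first-order primal–dual algorithm. *Mathematical Programming, 159*, 253–287.

He, B., & Yuan, X. (2012). Convergence analysis of primal-dual algorithms for a saddle-point problem: From contraction perspective. *SIAM Journal on Imaging Sciences, 5*(1), 119–149.

Lu, H., & Yang, J. (2023). On a unified and simplified proof for the ergodic convergence rates of PPM, PDHG and ADMM. arXiv:2305.02165.

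Opial, Z. (1967). Weak convergence of the sequence of successive approximations for nonexpansive mappings. *Bulletin of the American Mathematical Society, 73*, 591–597.

Pock, T., & Chambolle, A. (2011). Diagonal preconditioning for first order primal-dual algorithms in convex optimization. In *IEEE International Conference on Computer Vision*. doi:10.1109/ICCV.2011.6126441.

Rockafellar, R. T. (1970). *Convex analysis*. Princeton University Press.

Rockafellar, R. T. (1976). Monotone operators and the proximal point algorithm. *SIAM Journal on Control and Optimization, 14*(5), 877–898.

Wang, J., Ashour, M., Lagoa, C., Aybat, N., Che, H., & Duan, Z. (2017). Non-concave network utility maximization in connectionless networks: A fully distributed traffic allocation algorithm. In *American Control Conference* (pp. 3980–3985). arXiv:1702.08539.

[W] Wang, J., Ashour, M., Lagoa, C. M., Aybat, N. S., & Che, H. (2019). A fully distributed traffic allocation algorithm for nonconcave utility maximization in connectionless communication networks. *Automatica, 109*, 108506.

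Yu, H., & Neely, M. J. (2017). A new backpressure algorithm for joint rate control and routing with vanishing utility optimality gaps and finite queue lengths. arXiv:1701.04519.
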